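# Sharp Bounds on the Number of Cutting Planes in Binary Control of a Semilinear Poisson Equation

Claude

*Autonomous unpublished manuscript*

**Abstract** Buchheim, Kuhlmann, and Meyer solve combinatorial control problems for semilinear elliptic PDEs by cutting planes in the control space. We determine how many such inequalities are needed for their model equation on the unit cube in dimension $d\ge2$, with a smooth increasing nonlinearity of positive curvature and $n$ binary sources on a dyadic grid. Consider any nontrivial continuous state bound on a compact subset, large $n$, and a small tolerance $\varepsilon\ge0$. For a lower bound, the smallest linear formulation in the control variables has $\exp(\Theta(\min\{n,\varepsilon^{-d/4}\}))$ inequalities. This is also the worst-case number of outer approximation iterations. For an upper bound, the size is $\exp(\Theta(n))$ even at a fixed tolerance. We also bound the number of submodular cuts from below by the entropy of a relaxed optimal control, and give a tracking problem that requires $2^{(1-o(1))n}$ of them.

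## 1 Introduction

For a semilinear elliptic PDE with a convex, non-decreasing nonlinearity and non-negative sources, the state is pointwise concave and submodular in the controls. Buchheim, Kuhlmann, and Meyer [2] proved this and used it to eliminate the state from combinatorial control problems. Their outer approximation algorithm enforces lower state bounds by tangent cuts and upper state bounds by submodular cuts. Their convergence proof bounds the number of iterations by the number of admissible controls. This leaves open whether a better analysis, or a stronger family of cuts, could give a much better guarantee.

Exponential lower bounds are known for other sets. Hijazi, Bonami, and Ouorou [6] give a ball for which outer approximation needs $2^n$ cuts; see also [11]. Jeroslow [7] introduced the least number of inequalities separating a set of binary vectors from its complement, and Kaibel and Weltge [8] proved exponential bounds for several classical problems by means of hiding sets. These results do not settle the question for a fixed PDE. Its solution operator is compact, so only boundedly many states can be distinguished at a given tolerance, however many controls there are. Recent work on the order properties of such operators [13] concerns robust optimization. We know of no earlier lower bounds on the size of linear formulations of these state constraints.

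We consider the equation used in the main experiments of [2],

$$-\Delta y+g(y)=\kappa\sum_{i=1}^n u_i\chi_{P_i}\ \text{ in }\Omega=(0,1)^d,\qquad y=0\ \text{ on }\partial\Omega, \tag{1}$$

with $u\in\{0,1\}^n$ and a constraint $y\ge b$ or $y\le b$ on a compact set $K\subset\Omega$. A control is *$\varepsilon$-feasible* if its state violates the constraint by at most $\varepsilon$. An *$\varepsilon$-formulation* is a system of linear inequalities in $u$ that holds for all feasible binary controls and has only $\varepsilon$-feasible binary solutions. We denote its least size by $r_-(n,\varepsilon)$ for $y\ge b$ and by $r_+(n,\varepsilon)$ for $y\le b$. Both are at most $2^n$.

### 1.1 Contribution

Under the assumptions of Section 2, we prove for *every* nontrivial bound $b$, all large $n$, and all small $\varepsilon\ge0$ that

$$\log r_-(n,\varepsilon)=\Theta\big(\min\{n,\varepsilon^{-d/4}\}\big),\qquad \log r_+(n,\varepsilon)=\Theta(n).$$

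Tangent cuts attain the first rate. Thus the algorithm of [2], run with a positive tolerance, has an iteration bound independent of $n$, and no other linear inequalities yield a formulation of smaller exponential order. For suitable positive costs and no side constraints, the exact algorithm needs $2^{\Omega(n)}$ iterations. So does branch-and-bound on the convex relaxation, counted in leaves. These results cover the state constraint of the test problem in [2], with a dyadic partition.

For upper bounds, a fixed small tolerance does not remove the exponential dependence on $n$. This reverses the comparison suggested by the experiments in [2], where submodular cuts appear much tighter than tangent cuts. Our statements are asymptotic and make no prediction for the instance sizes tested there.

The proofs rest on two facts. A suitable oscillation of the control at scale $H$ lowers the state on all of $K$ by an amount of order $H^4$. Moreover, on a grid of width $h$, binary controls can adjust the slack of the constraint to accuracy $o(h^4)$.

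### 1.2 Outline

Section 2 collects assumptions and standard estimates. Sections 3 and 4 prove the two facts above. Lower and upper state bounds are treated in Sections 5 and 6. Section 7 deals with submodular cuts and tracking-type objectives.

## 2 Standing Assumptions and Known Results

Let $d\ge2$ and $\kappa>0$. The *cells* $P_i$ are the $n=h^{-d}$ dyadic cubes of side $h$ in $\Omega$. We assume

$$g\in C^2([0,\infty))\cap C^\infty((0,\infty)),\qquad g(0)=0,\qquad g'\ge0,\qquad g''>0\text{ on }(0,\infty).$$

We identify $u\in\mathbb R^n$ with $\sum_i u_i\chi_{P_i}$ and put $\mathcal B=\{v\in L^\infty(\Omega):0\le v\le1\}$. For $v\in\mathcal B$, let $S(v)$ be the non-negative solution of (1) with right-hand side $\kappa v$. The maximum principle gives $S(v)\le M:=\kappa/8$.

Let $K\subset\Omega$ be compact and nonempty, let $b\in C(K)$, and set

$$\Phi_-(v)=\min_K\,(S(v)-b),\qquad \Phi_+(v)=\max_K\,(S(v)-b).$$

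The lower bound reads $\Phi_-\ge0$ and the upper bound reads $\Phi_+\le0$. A bound is *nontrivial* if the corresponding function satisfies $\Phi(0)<0<\Phi(1)$. Positive constants $c,C$ may depend on the fixed data, but not on $n$ or $\varepsilon$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$.

*Example 1* Problem (20) of [2] has $d=2$, $\kappa=100$, $g(y)=y^p/(2p)$, $K=[0.1,0.9]^2$, and the lower bound $b=1/2$. It is nontrivial for $2\le p\le4$. Indeed, $z=64x_1(1-x_1)x_2(1-x_2)$ satisfies $-\Delta z+g(z)\le96$, so $S(1)\ge z>1/2$ on $K$.

For measurable $a$ with $0\le a\le g'(2M)$, let $G_a$ denote the Dirichlet inverse of $-\Delta+a$, and also its kernel. With $\varphi(x)=\prod_j\sin(\pi x_j)$, we have

$$c\,\varphi(x)\varphi(\xi)\le G_a(x,\xi)\le G_0(x,\xi). \tag{2}$$

For the lower estimate, compare with the constant potential $g'(2M)$ and integrate the heat kernel over $t\ge1$. For these $t$, its sine series shows that it is at least $e^{-d\pi^2t}\varphi(x)\varphi(\xi)$.

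By (2), odd reflection, and the Calderón–Zygmund estimate [5], the operators $G_a:L^s\to W^{2,s}$ are bounded uniformly in $a$ for each $1<s<\infty$. Hence all states, and all linearizations

$$T_v(u)=S(v)+\kappa\,G_{g'(S(v))}(u-v),\qquad u,v\in\mathcal B,$$

are uniformly bounded in $W^{2,s}$ and uniformly Lipschitz on $\bar\Omega$.

**Lemma 1** *Let $u,v\in\mathcal B$, $y=S(v)$, and $z=S(u)-y$.*

*(i) We have $z=\kappa G_a(u-v)$ for some $a$ as above, and $\|z\|_s\le C_s\|G_0(u-v)\|_s$ for $1<s\le\infty$.*

*(ii) We have $T_v(u)-S(u)=G_{g'(y)}R$, where $R=g(y+z)-g(y)-g'(y)z$ satisfies $0\le R\le Cz^2$.*

*Proof* Subtract the two equations. For (i), take the difference quotient of $g$ as $a$ and use $G_a=G_0-G_a\,a\,G_0$. For (ii), use $(-\Delta+g'(y))z=\kappa(u-v)-R$. □

Part (ii) contains the concavity result of [2]. By (i) and compactness of $G_0$, the map $S$ is continuous from $\mathcal B$ with the weak\* topology to $C(\bar\Omega)$.

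A *random rounding* of $v\in\mathcal B$ is a binary vector with independent entries whose expectations are the cell means of $v$.

**Lemma 2** *For each $\gamma>0$ there are $c,C$ such that a random rounding $u$ of any $v\in\mathcal B$ satisfies $\Pr(\|S(u)-S(v)\|_\infty>\gamma)\le Ce^{-cn}$.*

*Proof* Since $\mathcal B$ is weak\* compact, $S$ is uniformly continuous. So there are a dyadic partition and $\gamma'>0$ such that controls whose means on all its cubes differ by at most $\gamma'$ have states within $\gamma$. Apply Hoeffding's inequality to these finitely many means. □

## 3 Oscillating controls

Fix a closed dyadic cube $Q\subset\Omega\setminus K$. A *background* on $Q$ is a control $v\in\mathcal B$ with $v=1/2$ on $Q$.

Let $\tau:[0,1)\to\{\pm1\}$ be the product of the first five Rademacher functions. It is constant on dyadic intervals of length $1/32$. Integration against $\tau$ is an integrated fivefold difference, so $\tau$ is orthogonal to polynomials of degree at most four. This is Prouhet's construction [14].

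For a dyadic cube $B$ with side $H_B$ and least first coordinate $t_B$, put

$$W_B(x)=\tfrac12\,\tau\big((x_1-t_B)/H_B\big)\,\chi_B(x).$$

An *$H$-pattern* is a finite sum $w=\sum_B\sigma_BW_B$ over non-overlapping dyadic cubes $B\subset Q$, with $H_B\le H$ and $|\sigma_B|\le1$. Let $I$ denote integration in $x_1$ starting from $0$. By the vanishing moments, for $1\le j\le5$ the function $I^jw$ vanishes outside these cubes and on their faces normal to $e_1$. It satisfies $|I^jw|\le|\sigma_B|H_B^j$ on $B$.

**Lemma 3** *There are $c_1,C_1>0$ and a bounded function $\omega$ with $\omega(H)\to0$ as $H\to0$ with the following property. For every dyadic $H\le H_Q$, every background $v$, and all $H$-patterns $w,w'$, the following hold on $K$:*

*(a) $|T_v(v+w)-S(v)|\le\omega(H)H^4$.*

*(b) $T_v(u)-S(u)\ge10c_1H^4$ for every $u\in\mathcal B$ that is constant on each dyadic cube of side $H/32$ in $Q$ and satisfies $|u-\frac12|\ge\frac14$ on $Q$.*

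*(c) $|S(v+w)-S(v+w')|\le C_1H^2\|I^2(w-w')\|_{2d}+2\omega(H)H^4$.*

*Proof* Fix an open cube $D\supset Q$ with $\bar D\subset\Omega\setminus K$. By Lemma 1(i) and (2), the state $y=S(v)$ satisfies $c\le y\le M$ on $D$. All bounds below are uniform in $v$ and $x\in K$.

(a) The left-hand side at $x$ is $\kappa|\int qw|$, where $q=G_{g'(y)}(x,\cdot)$. On $D$, the function $q$ is bounded and solves $\Delta q=g'(y)q$, and $g'(y)$ is bounded in the algebra $W^{2,2d}(D)$. Applying interior regularity twice bounds $q$ in $W^{4,2d}(Q)$. Inside $Q$ we have $-\Delta y+g(y)=\kappa/2$, so bootstrapping bounds $y$ and $q$ in $C^5$ on each compact subset of $\operatorname{int}Q$.

For small dyadic $\rho\ge H$, let $Q_\rho$ be $Q$ without its boundary layer of width $\rho$. Each cube of $w$ lies in $Q_\rho$ or in the layer. Integration by parts gives

$$\Big|\int qw\Big|\le H^4\int_{Q\setminus Q_\rho}|\partial_1^4q|+H^5\int_{Q_\rho}|\partial_1^5q|\le C\sqrt\rho\,H^4+C_\rho H^5.$$

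As $\rho$ is arbitrary, (a) follows.

(b) Place a rescaled copy of a fixed non-negative smooth bump in each cube of side $H/32$ in $Q$, with the sign of $u-\frac12$. The sum $\zeta$ satisfies $|\zeta|\le1$, $|\Delta\zeta|\le CH^{-2}$, and $\int(u-v)\zeta\ge c$. Testing $(-\Delta+a)z=\kappa(u-v)$ with $\zeta$ gives $\|z\|_{L^2(Q)}\ge cH^2$ for $z=S(u)-y$.

Since $y+sz\ge y/2$ for $0\le s\le1/2$, on $Q$ we have

$$R=z^2\int_0^1(1-s)\,g''(y+sz)\,ds\ge cz^2.$$

Lemma 1(ii) and (2) now yield (b).

(c) For any $H$-pattern $w$ we have $\int(G_0w)\psi=\int(I^2w)\,\partial_1^2G_0\psi$. By duality, $\|G_0w\|_{2d}\le C\|I^2w\|_{2d}$, and likewise for $w-w'$. Hence $z=S(v+w)-y$ and $z'=S(v+w')-y$ satisfy

$$\|z\|_{2d}+\|z'\|_{2d}\le CH^2,\qquad \|z-z'\|_{2d}\le C\|I^2(w-w')\|_{2d}.$$

Their remainders obey $|R-R'|\le C(|z|+|z'|)|z-z'|$. Since $G_{g'(y)}:L^d\to L^\infty$ is bounded, (c) follows from Hölder's inequality, Lemma 1(ii), and (a). □

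## 4 Tuning the background

To use patterns at the scale of the grid, we need a background whose slack is prescribed more accurately than $h^4$. A typical cell changes the state by an amount of order $h^d$, which is too coarse in low dimensions. We first use the much weaker cells near a corner of $\Omega$, and then the nonlinearity.

**Lemma 4** *Let $\Phi\in\{\Phi_-,\Phi_+\}$ satisfy $\Phi(0)<0<\Phi(1)$. There are a closed dyadic cube $Q\subset\Omega\setminus K$ and $\theta_0>0$ with the following property. For each $\gamma>0$, all $n\ge n_0(\gamma)$, and all $\theta\in[0,\theta_0]$, some background $v\in[0,1]^n$ on $Q$ is binary outside $Q$ and satisfies $|\Phi(v)-\theta|\le\gamma h^4$.*

*Proof* Choose disjoint closed dyadic cubes $Q,Q'\subset\Omega\setminus K$ so small that $v^0=\frac12\chi_{Q\cup Q'}$ satisfies

$$\Phi(v^0)<0<\Phi(1-v^0)=:2\theta_0.$$

Choose a dyadic $\rho$ such that $[0,2\rho]^d$ misses $K\cup Q\cup Q'$, and let $E=(0,\rho)^d$.

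*Step 1.* For each $\theta'\in[0,2\theta_0)$, we construct $v'\in[0,1]^n$, equal to $1/2$ on $Q\cup Q'$ and binary elsewhere, such that

$$\theta'-C_2h^4\le\Phi(v')\le\theta'. \tag{3}$$

For $x\in K$, odd reflection extends $G_0(x,\cdot)$ to a uniformly bounded harmonic function on $(-2\rho,2\rho)^d$ that is odd in each variable. Together with (2), this shows that $G_a(x,\xi)$ is comparable to $\xi_1\cdots\xi_d$ on $K\times E$.

Index the cells of $E$ by $j\in\{1,\dots,\rho/h\}^d$ and give them the weights $[j]=j_1\cdots j_d$. By Lemma 1(i), switching on cell $j$ raises $\Phi$ by an amount between $ch^{2d}[j]$ and $Ch^{2d}[j]$, whatever the other controls are. Switching on an arbitrary cell $P$ raises it by at most $C\|\chi_P\|_d=Ch$.

Start from $v^0$ and scan the cells outside $Q\cup Q'$: first those outside $E$, then those in $E$ by non-increasing weight. Switch each cell on unless this would make $\Phi>\theta'$. Some cell is rejected, because $\Phi(1-v^0)>\theta'$.

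Let $P$ be the last rejected cell, and let $s$ be the value of $\theta'-\Phi$ at that moment. Then $s$ is smaller than the increase that $P$ would have caused, and at least the total increase caused by all later cells. If $P$ were outside $E$, this would give $c\le s\le Ch$, which is false for large $n$.

So $P$ has an index $j$, say with largest entry $j_1$. The cells $(i,j_2,\dots,j_d)$ with $i<j_1$ come later and have total weight $[j](j_1-1)/2$. Therefore

$$ch^{2d}[j](j_1-1)/2\le s\le Ch^{2d}[j].$$

Thus $j_1$, and with it $[j]$, is bounded by a constant. Since $d\ge2$, we obtain $s\le C_2h^4$, which proves (3).

*Step 2.* We apply Lemma 3 on $Q'$. Let $w^0$ be the sum of the $W_B$ over all dyadic $B\subset Q'$ of side $32h$. By (c), adding $w^0$ to any background on $Q'$ changes $\Phi$ by at most $C_3h^4$. Take $v'$ from Step 1 with $\theta'=\theta+(C_2+C_3)h^4$. Then $\Phi(v'+w^0)\ge\theta$.

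Define $w^1$ in the same way with side $H=Lh$, where $L\ge32$ is a power of two. By (a) and (b),

$$\Phi(v'+w^1)\le\theta'-cL^4h^4<\theta$$

for a sufficiently large fixed $L$ and all large $n$. Now replace $w^0$ by $w^1$ on one cube of side $H$ at a time. All intermediate controls are binary outside $Q$. By (c), each replacement changes $\Phi$ by at most $CH^{9/2}+2\omega(H)H^4=o(h^4)$. One of these controls therefore has the required value. □

## 5 Lower bounds on the state

In this section, $\Phi=\Phi_-$, the bound is nontrivial, and

$$m=\min\{n,\varepsilon^{-d/4}\},$$

with $m=n$ for $\varepsilon=0$. For costs $f\in\mathbb R^n$ and admissible controls $\mathcal U\subseteq\{0,1\}^n$, we consider the following method. For $\varepsilon=0$ it is the algorithm of [2, Section 4], with an arbitrary choice of $x^*$.

**Algorithm OA($\varepsilon$)**

1. Let $u^*$ minimize $f^\top u$ over $\mathcal U$ subject to the current cuts. If there is no such point, report infeasibility.
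2. If $u^*$ is $\varepsilon$-feasible, return it.
3. Choose $x^*\in K$ with $S(u^*)(x^*)<b(x^*)-\varepsilon$, add the tangent cut $T_{u^*}(u)(x^*)\ge b(x^*)$, and go to Step 1.

### 5.1 A bound independent of the grid

We use the packing argument behind Kelley's method [9]. As in Dudley's approximation of convex bodies [4], a net of width $\sqrt\varepsilon$ suffices, because tangents have quadratic error.

**Proposition 1** *Let $0<\varepsilon\le1$. Suppose that $(u^j,x^j)\in\mathcal B\times K$, $j=1,\dots,t$, satisfy*

$$S(u^j)(x^j)<b(x^j)-\varepsilon\ \text{ for all }j,\qquad T_{u^j}(u^k)(x^j)\ge b(x^j)\ \text{ for }j<k.$$

*Then $t\le\exp(C\varepsilon^{-d/4})$.*

*Proof* By [1], the unit ball of $W^{2,s}(\Omega)$, $2s>d$, can be covered by $\exp(C\delta^{-d/2})$ balls of radius $\delta\le1$ in $C(\bar\Omega)$. Classify the indices by $S(u^j)$ up to $c\sqrt\varepsilon$, by $x^j$ up to $c\varepsilon$, and by $b(x^j)$ up to $\varepsilon/3$. There are at most $\exp(C\varepsilon^{-d/4})$ classes. If $j<k$ lie in one class and $c$ is small, the Lipschitz bound and Lemma 1(ii) give

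$$S(u^k)(x^k)\ge S(u^k)(x^j)-\tfrac\varepsilon3\ge T_{u^j}(u^k)(x^j)-\tfrac{2\varepsilon}3\ge b(x^k)-\varepsilon,$$

a contradiction. □

Integrality is not used here, so the bound also covers mixed-integer controls in $[0,1]^n$.

### 5.2 The size of formulations

The next lemma is an instance of the splitting of Rademacher sums used in [12].

**Lemma 5** *Let $1\le k\le N$. If $\alpha^\top\sigma\le\beta$ holds for all $\sigma\in\{-1,0,1\}^N$ with at most $k$ nonzero entries, then it is violated by at most a fraction $e^{-k^2/(2N)}$ of $\{\pm1\}^N$.*

*Proof* We may assume $\alpha_1\ge\dots\ge\alpha_N\ge0$. Then $\beta\ge\alpha_1+\dots+\alpha_k$, so a violating $\sigma$ satisfies $\sum_i\min\{\alpha_i,\alpha_k\}\sigma_i>k\alpha_k$. This is impossible if $\alpha_k=0$. Otherwise, Hoeffding's inequality gives the claim. □

We now construct the hard controls. Take $Q,\theta_0$ from Lemma 4 and $c_1,C_1,\omega$ from Lemma 3. Given a fixed power of two $L\ge32$, let $H$ be the least dyadic number with

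$$H\ge Lh,\qquad \eta:=c_1H^4\ge\varepsilon.$$

For large $n$ and small $\varepsilon$, the scale $H$ is as small as we wish. In particular, $\omega(H)\le c_1/4$ and $5\eta\le\theta_0$. Lemma 4 yields a background $v$, binary outside $Q$, with

$$4\eta\le\Phi(v)\le6\eta. \tag{4}$$

Split $Q$ into $N=|Q|H^{-d}\ge cm$ cubes $B$ of side $H$, and put

$$u_\sigma=v+\sum_B\sigma_BW_B\in[0,1]^n,\qquad\sigma\in\{-1,0,1\}^N.$$

Fix $\delta\in(0,1)$ with $C_1\delta^{1/(2d)}\le c_1/2$, and let $k=\lfloor\delta N\rfloor$. Call $u_\sigma$ *full* if $\sigma\in\{\pm1\}^N$, and *sparse* if $\sigma$ has at most $k$ nonzero entries. Full controls are binary. From (4), Lemma 3(a),(b), and Lemma 3(c) with $w'=0$, we obtain

$$\Phi(u_\sigma)\le-3\eta\ \text{ if }u_\sigma\text{ is full},\qquad \Phi(u_\sigma)\ge3\eta\ \text{ if }u_\sigma\text{ is sparse}. \tag{5}$$

**Theorem 1** *For every nontrivial lower bound there are $c,C,\varepsilon_0,n_0>0$ such that*

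$$e^{cm}\le r_-(n,\varepsilon)\le e^{Cm}\qquad\text{for } n\ge n_0,\ 0\le\varepsilon\le\varepsilon_0.$$

*The upper bound is attained by tangent cuts.*

*Proof* As long as some binary solution of the current cuts is not $\varepsilon$-feasible, cut it off as in Step 3. These cuts are valid by Lemma 1(ii). The process ends after at most $2^n$ steps, and for $\varepsilon>0$ Proposition 1 applies as well. This proves the upper bound.

For the lower bound, choose $L$ with $C_1(32/L)^2\le c_1$. Given a sparse $u_\sigma$, let $\tilde w$ be the sum of the $W_{B'}$ over all dyadic cubes $B'$ of side $32h$ inside the cubes $B$ with $\sigma_B=0$. Both controls $u_\sigma\pm\tilde w$ are binary. Adding $\pm\tilde w$ increases the bound in Lemma 3(c) by at most $C_1H^2(32h)^2\le\eta$, so $\Phi(u_\sigma\pm\tilde w)\ge2\eta$.

Every sparse control is thus the midpoint of two feasible binary controls, and satisfies each inequality of an $\varepsilon$-formulation. By Lemma 5, each inequality excludes at most a fraction $e^{-k^2/(2N)}$ of the full controls. By (5), all of them must be excluded. Hence $r_-\ge e^{k^2/(2N)}\ge e^{cm}$. □

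### 5.3 The number of iterations

An algorithm only has to exclude controls that are cheaper than its answer. We therefore need a cost vector for which all full controls have this property.

**Theorem 2** *For every nontrivial lower bound there are $c,C,\varepsilon_0,n_0>0$ such that the following hold for $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$.*

*(i) For all $f$ and $\mathcal U$, Algorithm OA($\varepsilon$) stops within $e^{Cm}$ iterations.*

*(ii) There is a feasible instance, with positive costs and with $\mathcal U$ defined by equations $u_i=u_j$, on which every run takes at least $e^{cm}$ iterations. This remains true if Step 3 adds the tangent cuts for all $x\in K$ at once.*

*(iii) If $\varepsilon\le cn^{-4/d}$, and in particular for the exact algorithm, one can take $\mathcal U=\{0,1\}^n$ in (ii).*

*Proof* Part (i) follows as in Theorem 1. For (ii), use the construction above with $L=32$. Let $\mathcal U$ consist of the binary controls that are constant on each dyadic cube of side $H/32$ in $Q$. It contains all full controls and the feasible control $1$. If $\varepsilon\le c_1(32h)^4$, then $H/32=h$, which gives (iii).

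Choose $x_0\in K$ attaining $\Phi(v)$, and set

$$f_i=\kappa\int_{P_i}G_{g'(S(v))}(x_0,\xi)\,d\xi>0.$$

Then $T_v(u)(x_0)=S(v)(x_0)+f^\top(u-v)$. If $u\in\mathcal U$ is $\varepsilon$-feasible, Lemma 3(b) and (4) give

$$-\eta\le S(u)(x_0)-b(x_0)\le6\eta+f^\top(u-v)-10\eta.$$

Together with Lemma 3(a), this shows that, for all such $u$ and all $\sigma$,

$$f^\top u_\sigma\le f^\top v+\eta<f^\top v+3\eta\le f^\top u. \tag{6}$$

So the algorithm cannot stop before all full controls have been cut off.

Cover $K$ by $O(\eta^{-d})$ compact subsets on each of which every function $T_{u^*}(u)$ varies by at most $\eta$. Let $x_j$ maximize $b$ on the $j$th subset. A control violating any tangent cut generated at $u^*$ also violates one of the inequalities

$$T_{u^*}(u)(x_j)\ge b(x_j)+\eta.$$

These hold for all sparse controls, by (5) and Lemma 1(ii). By Lemma 5, one iteration excludes at most a fraction $C\eta^{-d}e^{-k^2/(2N)}$ of the full controls. Since $\eta^{-d}\le CN^4$, part (ii) follows. □

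The conclusion of [2] suggests branch-and-bound on the convex relaxation as an alternative. The same instance is hard for it, even with arbitrary disjunctions. See [3] for bounds of this kind in integer linear programming.

**Corollary 1** *In the instance of Theorem 2(ii), let $z_\varepsilon$ be the least cost of an $\varepsilon$-feasible control in $\mathcal U$. Suppose that convex sets $D_1,\dots,D_t$ cover $\mathcal U$, and that none contains a point $u\in\operatorname{conv}\mathcal U$ with $\Phi(u)\ge0$ and $f^\top u<z_\varepsilon$. Then $t\ge e^{cm}$.*

*Proof* By (5), (6), and concavity of $\Phi$, the convex hull of the sparse controls consists of such points. It is therefore disjoint from the convex hull of the full controls in $D_j$. Separate these two polytopes strictly and apply Lemma 5. □

The leaves of a completed branch-and-bound tree that prunes by the convex relaxation form such a cover.

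*Remark 1* The nonlinearity is essential. If $g$ is linear, then so is $u\mapsto S(u)(x)$, and the covering argument above gives $r_\pm(n,\varepsilon)=O(\varepsilon^{-d})$ for $0<\varepsilon\le1$.

## 6 Upper bounds on the state

For an upper bound, oscillations make a control feasible. This allows a probabilistic version of the hiding set argument of [7,8], with patterns of a fixed scale.

**Theorem 3** *For every nontrivial upper bound there are $c,\varepsilon_0,n_0>0$ such that*

$$e^{cn}\le r_+(n,\varepsilon)\le2^n\qquad\text{for } n\ge n_0,\ 0\le\varepsilon\le\varepsilon_0.$$

*Proof* Apply Lemmas 3 and 4 with $\Phi=\Phi_+$. Fix a dyadic $H$, independent of $n$, such that $\omega(H)\le c_1$ and $\eta=c_1H^4\le\theta_0/5$. Put $\varepsilon_0=\eta$. For large $n$, choose a background $v$, binary outside $Q$, that satisfies (4). Let $W$ be the sum of the $W_B$ over all dyadic cubes of side $H$ in $Q$. Lemma 3(a),(b) gives $\Phi(v\pm W/2)\le-3\eta$.

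Let $u,u'$ be independent random roundings of $v$, and let $D\subset Q$ be the union of the cells on which they differ. Define

$$u^\pm=\tfrac12(u+u')\pm W\chi_D.$$

Each of $u^\pm$ is binary and has independent entries. Every cell of $Q$ lies in $D$ with probability $1/2$, so $u^\pm$ is a random rounding of $v\pm W/2$. By Lemma 2, both are feasible except with probability $Ce^{-cn}$.

Let $V$ be the set of binary points violating one inequality of an $\varepsilon$-formulation. If $u,u'\in V$, then $u^++u^-=u+u'$ forces one of $u^\pm$ into $V$, so that it is infeasible. Hence $\Pr(u\in V)^2\le Ce^{-cn}$.

On the other hand, Lemma 2 and (4) give $\Phi(u)\ge3\eta>\varepsilon$ with probability at least $1/2$. The sets $V$ must cover this event, so there are exponentially many of them. □

## 7 Submodular cuts and tracking-type objectives

We finally bound the number of submodular cuts generated for a given objective. A *minorant* of $F$ is an affine function $\ell$ with $\ell\le F$ on $\{0,1\}^n$. We allow arbitrary minorants in the three master problems of [2, Sections 5, 7.1, and 7.2], each taken over $\{0,1\}^n$.

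- **(U)** Minimize $J(u)=-\int fu$ subject to $S(u)\le b$ on $K$, where $f\in L^\infty(\Omega)$ is positive. The cuts are $\ell(u)\le b(x)$, with $x\in K$ and $\ell$ a minorant of $F=S(\cdot)(x)$.
- **(T$_1$)** Minimize $J(u)=\|S(u)-y_d\|_1$, where $y_d\in L^\infty(\Omega)$. The master problem minimizes $z$ subject to cuts $z\ge\ell(u)+\ell'(u)$, with minorants $\ell$ of $F=\int_\Omega S(\cdot)$ and $\ell'$ of $J-F$.
- **(T$_\infty$)** Minimize $J(u)=\|S(u)-y_d\|_\infty$, where $y_d\in L^\infty(\Omega)$ tends to zero at $\partial\Omega$. The master problem minimizes $z$. The cuts are $z\ge\ell(u)-y_d(x)$, with $\ell$ a minorant of $F=S(\cdot)(x)$, and $z\ge y_d(x)-T_{u^*}(u)(x)$. Here $x$ is a Lebesgue point of $y_d$.

In each case, let $\bar u$ be an optimal solution over $\mathcal B$, with value $J^*$. For (T$_\infty$) we assume $J^*>0$. Define

$$\operatorname{Ent}(v)=-\int_\Omega\big(v\log_2v+(1-v)\log_2(1-v)\big)\,dx.$$

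**Lemma 6** *For each $\mu>0$ there is $C$ with the following property. Let $\nu$ be a probability measure on $\Omega$ with $\int\varphi\,d\nu\ge\mu$, let $\ell$ be a minorant of $F=\int S(\cdot)\,d\nu$, and let $0<\eta\le1$. Then at most $C\eta^{-1/2}\exp(C\eta^{1/6}n)$ binary controls satisfy $\int u\varphi\ge\mu$ and $F(u)-\ell(u)\le\eta$.*

*Proof* Let $u,u'$ be two such controls. Put $y_0=S(u\wedge u')$, $\alpha=S(u)-y_0\ge0$, $\beta=S(u')-y_0\ge0$, and $Y=y_0+\alpha+\beta$. Then

$$-\Delta Y+g(Y)=\kappa(u\vee u')+R,\qquad R=\int_0^\alpha\!\!\int_0^\beta g''(y_0+s+t)\,dt\,ds\ge0.$$

Write $A=\int(u-u')_+\varphi$ and $A'=\int(u'-u)_+\varphi$. On $[\frac14,\frac34]^d$, Lemma 1(i) and (2) give $S(u)\ge c$, $\alpha\ge cA$, and $\beta\ge cA'$. For $s\ge\alpha/2$ we have $y_0+s+t\ge S(u)/2$, so $R\ge cAA'$ on this cube. Since $Y-S(u\vee u')=G_aR$ for some $a$, we obtain

$$cAA'\le F(u)+F(u')-F(u\wedge u')-F(u\vee u')\le2\eta.$$

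The last step uses $\ell(u)+\ell(u')=\ell(u\wedge u')+\ell(u\vee u')$.

Split the controls into $O(\eta^{-1/2})$ classes on which $\int u\varphi$ varies by at most $\sqrt\eta$. Within a class, $|A-A'|\le\sqrt\eta$, and hence $\int|u-u'|\varphi=A+A'\le C\sqrt\eta$. Let $\varphi_i$ be the cell means of $\varphi$. For every $t>0$, the size of a class is at most

$$e^{Ct\sqrt\eta\,n}\prod_i(1+e^{-t\varphi_i})\le\exp\Big(Ct\sqrt\eta\,n+n\,t^{-1/2}\!\int_\Omega\varphi^{-1/2}\Big),$$

by Jensen's inequality and $e^{-s}\le s^{-1/2}$. The integral is finite, and we take $t=\eta^{-1/3}$. □

**Theorem 4** *Consider one of the three problems above, and suppose $\operatorname{Ent}(\bar u)>0$. For each $\delta>0$ there are $\varepsilon,n_0>0$ such that, for $n\ge n_0$, every master problem with optimal value at least $J^*-\varepsilon$ has at least $2^{(\operatorname{Ent}(\bar u)-\delta)n}$ cuts.*

*Proof* For small $\eta>0$, set $v=\bar u+\eta(1-\bar u)$, and let $\varepsilon\in(0,\eta]$ be small depending on $\eta$. Let $X_n$ consist of the binary controls with

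$$\|S(u)-S(v)\|_\infty\le\varepsilon,\qquad\int u\varphi\ge\tfrac12\int\bar u\varphi,$$

and, in case (U), $|J(u)-J(v)|\le\varepsilon$. All of them satisfy $\|S(u)-S(\bar u)\|_\infty\le C\eta$.

By Lemma 2 and Chebyshev's inequality, a random rounding of $v$ lies in $X_n$ with probability $1-o(1)$. Its Shannon entropy is therefore at most $\log_2|X_n|+o(n)$. By concavity, this entropy is at least $n\operatorname{Ent}(v)\ge n(1-\eta)\operatorname{Ent}(\bar u)$. Thus

$$\log_2|X_n|\ge(\operatorname{Ent}(\bar u)-\eta-o(1))\,n. \tag{7}$$

We claim that each $u\in X_n$ satisfies $F(u)-\ell(u)\le C\eta$ for some cut.

In case (U), $J(v)<J^*$, so $J(u)<J^*-\varepsilon$. Hence $u$ violates a cut, and $\ell(u)>b(x)\ge S(\bar u)(x)\ge F(u)-C\eta$.

In case (T$_1$), some cut has $\ell(u)+\ell'(u)\ge J^*-\varepsilon\ge J(u)-C\eta$. The claim follows from $\ell'(u)\le J(u)-F(u)$.

In case (T$_\infty$), choose a compact set $K\subset\Omega$ outside which all states are within $J^*/2$ of $y_d$. On $K$ we have $S(v)-S(\bar u)\ge c\eta$, so $y_d-S(u)<J^*-\varepsilon$ at all Lebesgue points in $K$. A cut forcing $z\ge J^*-\varepsilon$ at $u$ is therefore of the first kind, with $x\in K$. It satisfies

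$$\ell(u)\ge y_d(x)+J^*-\varepsilon\ge S(\bar u)(x)-\varepsilon\ge F(u)-C\eta.$$

In all cases, Lemma 6 applies with $\mu$ independent of $\eta$. Each cut thus accounts for at most $C\eta^{-1/2}\exp(C\eta^{1/6}n)$ elements of $X_n$. Comparing with (7) for small $\eta$ proves the theorem. □

An exact run ends with a master value of at least $J^*$, so Theorem 4 applies to it. It also applies to runs with a sufficiently small fixed tolerance. For (U), this is because the optimal value over the $\varepsilon$-feasible controls in $\mathcal B$ tends to $J^*$ as $\varepsilon\to0$, by weak\* compactness.

*Example 2* In (T$_\infty$), let $y_d=S(\frac12)+\chi_{B^+}-\chi_{B^-}$, where $B^\pm$ are the halves of a ball compactly contained in $\Omega$. Since states are continuous, $J\ge1$. So $\bar u=1/2$ is optimal, and the exact algorithm generates at least $2^{(1-o(1))n}$ cuts.

*Example 3* In (U), take $f=1$, any constant $b$ with $0<b<\max S(1)$, and $K=\{S(1)\ge b\}$. Let $y\in W^{2,2d}\cap H_0^1$ solve the obstacle problem $y\le b$, $-\Delta y+g(y)\le\kappa$, with equality where $y<b$; see [10]. Then $y=S(\bar u)$, where $\bar u=g(b)/\kappa\in(0,1)$ on the contact set and $\bar u=1$ elsewhere. The contact set has positive measure, since otherwise $y=S(1)$.

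By comparison, every feasible state is at most $y$. As $\kappa\int v=\int g(S(v))-\int_{\partial\Omega}\partial_nS(v)$, the control $\bar u$ is optimal. Its entropy is positive, so $2^{\Omega(n)}$ submodular cuts are needed for every such $b$, even with uniform costs and a fixed small tolerance.

## 8 Conclusions and Future Directions

For equation (1) on dyadic grids, we have determined the size of linear formulations of nontrivial state bounds up to constants in the exponent. Tangent cuts attain the optimal order for lower bounds. For upper bounds, no family of linear inequalities in the controls gives a subexponential formulation at small tolerance.

Our lower bounds do not apply to formulations with additional variables, which can be much smaller in convex integer programming [6,11]. By the comparison principle, a lower state bound holds exactly if some non-negative subsolution of (1) satisfies it, and this condition is convex in the pair $(u,y)$. It is therefore natural to keep part of the state in the master problem. We have also not treated boundary controls or nonlinear boundary conditions, for which the exponent $d/4$ may change.
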